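# A Short Convergence Proof for the Affine-Scaling Algorithm Under Primal Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Vanderbei, Meketon, and Freedman for the affine-scaling algorithm. For a bounded, primal nondegenerate linear program, any interior starting point, and any fixed step fraction $\alpha\in(0,1)$, the iterates converge to an optimal solution. Dual nondegeneracy serves only to make this solution unique. The main step uses the fact that reduced cost vectors have only finitely many sign patterns.

**Key Words.** Linear programming, Affine scaling, Convergence, Sign patterns.

## 1. Introduction

This paper gives a new proof of the main theorem of Vanderbei, Meketon, and Freedman [13]. The theorem says that, on a bounded linear program that is primal and dual nondegenerate, their modification of Karmarkar's algorithm converges to the optimal solution. The method is now called long-step affine scaling.

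The difficult part is to show that the iterates have a limit at all. We do this by noting that each step has the same signs as the current reduced costs, and that the decrease in the objective function can be computed from *any* reduced cost vector. If we fix one such vector for each sign pattern, we see that the length of a step is at most a constant times the decrease it produces. The steps are therefore summable. This argument needs neither nondegeneracy assumption, and the whole proof is self-contained.

The algorithm, with a different step size, goes back to Dikin [3], whose convergence proof assumes only primal nondegeneracy (see [12]). Barnes [2] gave another proof under both assumptions, and Gonzaga [4] treated long steps without dual nondegeneracy. The work closest to ours is that of Tseng and Luo [11], who proved that the iterates converge without any nondegeneracy assumption. The inequality between step length and objective decrease is found there and in the simplified analyses of Monteiro, Tsuchiya, and Wang [7] and Saigal [9]. Thus neither the theorem nor that inequality is new. Our contribution is the proof of the inequality, which we compare with earlier ones in Section 4.

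## 2. The Algorithm

Let $\mathbf A$ be an $m\times n$ matrix of rank $m$, and consider the problem

$$\text{minimize } c\cdot x \quad\text{over}\quad \Omega=\{x\ge \mathbf 0:\ \mathbf Ax=b\}. \tag{1}$$

The problem is *bounded* if $c\cdot x$ is bounded below on $\Omega$. As in [13], we are given a starting point $x^0$ in $\Omega^0=\{x>\mathbf 0:\mathbf Ax=b\}$ and a number $\alpha\in(0,1)$. If the objective function is constant on $\Omega$, then $x^0$ is optimal and no step is taken. We set this case aside for the rest of the paper.

Any vector of the form $c-\mathbf A^Tw$ will be called a *reduced cost vector*. Every reduced cost vector $r$ satisfies

$$c\cdot d=r\cdot d\qquad\text{whenever }\mathbf Ad=\mathbf 0. \tag{2}$$

Write $\mathbf D_x$ for the diagonal matrix with diagonal $x$. Whenever $\mathbf{AD}_x$ has rank $m$, and in particular for $x\in\Omega^0$, put

$$r(x)=c-\mathbf A^T(\mathbf{AD}_x^2\mathbf A^T)^{-1}\mathbf{AD}_x^2c,\qquad \gamma(x)=\max_i x_ir_i(x). \tag{3}$$

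Then $r(x)$ is a reduced cost vector and $\mathbf{AD}_x^2r(x)=\mathbf 0$. The vector $\mathbf D_xr(x)$ is the projection of the scaled cost $\mathbf D_xc$ onto the null space of $\mathbf{AD}_x$. The algorithm of [13] is the iteration $x^{k+1}=T(x^k)$, where

$$T(x)=x-\frac{\alpha}{\gamma(x)}\,\mathbf D_x^2\,r(x). \tag{4}$$

We begin with the standard check that it is well defined.

**PROPOSITION 1.** *If the problem is bounded and $x\in\Omega^0$, then $\gamma(x)>0$ and $T(x)\in\Omega^0$.*

**PROOF.** Since the objective function is not constant on $\Omega$, (2) shows that $r(x)\ne\mathbf 0$. The vector $d=\mathbf D_x^2r(x)$ therefore satisfies $\mathbf Ad=\mathbf 0$ and $c\cdot d=\sum_i x_i^2r_i(x)^2>0$. If $\gamma(x)\le0$, then $d\le\mathbf 0$, and the objective function tends to $-\infty$ along the feasible ray $x-td$, $t\ge0$. Hence $\gamma(x)>0$. Finally, $\mathbf AT(x)=b$, and

$$T_i(x)=x_i\left(1-\alpha\,\frac{x_ir_i(x)}{\gamma(x)}\right)\ge(1-\alpha)x_i>0. \qquad\square$$

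The *sign pattern* of a vector records which of its components are positive, which are negative, and which are zero. By (4) and Proposition 1, on a bounded problem

$$x^k-x^{k+1}\ \text{ has the same sign pattern as }\ r(x^k). \tag{5}$$

## 3. Convergence

We now show that a limit of the iterates must be optimal, and then that the limit exists. The hypotheses are those of [13], with nondegeneracy in the form used in Section 4 of that paper.

**ASSUMPTIONS**

- (A1) *Boundedness: $c\cdot x$ is bounded below on $\Omega$.*
- (A2) *Primal nondegeneracy: $\mathbf{AD}_x$ has rank $m$ at each point $x\in\Omega$.*
- (A3) *Dual nondegeneracy: no reduced cost vector has more than $m$ zero components.*

**PROPOSITION 2.** *Assume (A1) and (A2). If $x^k\to x^*$, then $x^*$ is optimal. If (A3) also holds, there is no other optimal point.*

**PROOF.** Clearly $x^*\in\Omega$. By (A2), the matrix inverted in (3) is nonsingular throughout $\Omega$, so $r$ and $\gamma$ are continuous on $\Omega$. Put $r^*=r(x^*)$. Letting $k\to\infty$ in

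$$\gamma(x^k)\,(x_i^k-x_i^{k+1})=\alpha\,(x_i^k)^2\,r_i(x^k),$$

we obtain $x_i^*r_i^*=0$ for every $i$.

Suppose that $r_i^*<0$. Then, by (5), the positive numbers $x_i^k$ increase from some point on. Thus $x_i^*>0$, which contradicts $x_i^*r_i^*=0$. Hence $r^*\ge\mathbf 0$, and (2) gives

$$c\cdot z-c\cdot x^*=r^*\cdot(z-x^*)=r^*\cdot z\ge0\qquad\text{for all }z\in\Omega.$$

So $x^*$ is optimal.

This formula also shows that every optimal point, including $x^*$, vanishes outside $B=\{i:r_i^*=0\}$. By (A2) applied at $x^*$, the columns of $\mathbf A$ indexed by $B$ have rank $m$. Under (A3) there are at most $m$ of them, so they are linearly independent and the optimal point is unique. $\square$

**PROPOSITION 3.** *Assume (A1). There is an $\varepsilon>0$, depending only on $\mathbf A$ and $c$, such that*

$$c\cdot x^k-c\cdot x^{k+1}\ \ge\ \varepsilon\,\|x^k-x^{k+1}\|_1\qquad\text{for all }k. \tag{6}$$

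*Consequently, the iterates converge.*

**PROOF.** For each sign pattern that occurs among the reduced cost vectors, choose one reduced cost vector with that pattern. We have chosen at most $3^n$ vectors, so there is an $\varepsilon>0$ such that all their nonzero components have absolute value at least $\varepsilon$.

Let $d=x^k-x^{k+1}$. By (5), one of the chosen vectors, say $s$, has the same sign pattern as $d$. Since $\mathbf Ad=\mathbf 0$, it follows from (2) that

$$c\cdot d=s\cdot d=\sum_i|s_i|\,|d_i|\ \ge\ \varepsilon\|d\|_1 .$$

This is (6). Summing over $k$, we get

$$\sum_{k=0}^\infty\|x^k-x^{k+1}\|_1\ \le\ \frac1\varepsilon\Bigl(c\cdot x^0-\inf_{z\in\Omega}c\cdot z\Bigr)<\infty,$$

so $\{x^k\}$ is a Cauchy sequence. $\square$

Propositions 2 and 3 together give the result.

**THEOREM.** *Under (A1) and (A2), for every $x^0\in\Omega^0$ and every $\alpha\in(0,1)$, the iterates of (4) converge to an optimal solution of (1). If (A3) also holds, the limit is the unique optimal solution.*

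Assumption (A2) cannot simply be dropped. Mascarenhas [6] constructed a degenerate problem on which the algorithm with $\alpha=0.999$ converges to a nonoptimal point.

## 4. Comparison with Earlier Proofs

Proposition 2 follows the argument of [13, Propositions 3 and 4], including the observation that a variable with a negative limiting reduced cost must eventually increase. One small change is that we obtain complementary slackness by passing to the limit in the iteration, which removes the separate estimate of [13, Proposition 2].

The main difference lies in the existence of the limit. The proof in [13, Proposition 5], credited there to M. J. Todd, needs both nondegeneracy assumptions. It uses compactness of the level sets to find a limit point and identifies all limit points as vertices. It then constructs nested neighborhoods of one vertex to rule out a second limit point. Proposition 3 replaces all of these steps.

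The later analyses [7], [9], [11] avoid limit points, as we do, by summing an inequality of the form (6). The work then lies in proving that inequality, and some more recent papers quote it as a separate theorem (see, e.g., [1, Theorem 3.2]). The derivations known to us rest on one of two tools:

- Hoffman's error bound for systems of linear inequalities [5].
- Dikin's uniform bound on weighted least-squares solutions, usually proved with Cramer's rule and the Cauchy–Binet formula (see [12]).

Our derivation needs neither tool. It uses only (2) and (5), and does not even use the fact that $r(x)$ comes from a least-squares problem.

Signs have been used for a related purpose before. The bounds of Stewart [10] and O'Leary [8] on scaled projections exploit the fact that positive diagonal scalings preserve sign patterns. The additional point here is that (2) allows us to exchange $r(x^k)$ for a fixed vector with the same pattern, so that the constant in (6) is a minimum of finitely many positive numbers. We have not found this argument in the literature on affine scaling.
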